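# Shrinkage and the conditional expected length of post-selection confidence intervals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many model selectors in linear regression minimize the residual sum of squares plus a penalty $\sum_j\rho(\beta_j)$. Examples are best subset selection, the lasso (Tibshirani, 1996), bridge regression (Frank and Friedman, 1993), the elastic net (Zou and Hastie, 2005), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). For the lasso with Gaussian errors, Lee et al. (2016) constructed confidence intervals for the model-dependent target of Berk et al. (2013) whose coverage probability is exact conditional on the selected model. Their construction applies in principle to any selector. We ask which selectors allow exact conditional coverage together with finite expected length.

Kivaranovic (2017) traced the expected length of these intervals to the boundedness of a truncation set. He showed that it is infinite if one conditions on the lasso model and the signs, and concluded that it is finite if one conditions on the model alone (Theorem 3.26 there). The truncation set behind the second conclusion leaves out the constraints that come from the unselected variables; see Example 3.8. Kivaranovic and Leeb (2021) included these constraints. They obtained a criterion for infinite expected length that has to be checked on a union of polyhedra, and found it typically satisfied in simulations.

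Two more recent results concern every exact procedure. Hoff and Tokdar (2025) proved infinite expected length after selecting the largest of several normal observations. Ota (2026, Theorem 3.5) proved it for the lasso with a random design, and also showed that conservative coverage permits finite expected length there. Bounded exact intervals can be obtained by randomizing the selection step (Kivaranovic and Leeb, 2020). Exact intervals after selection by information criteria were constructed by Rügamer and Greven (2018).

The negative results just described each concern one selector with polyhedral selection events. This paper gives a classification of selectors. Throughout, the errors are Gaussian with known variance, the tuning is fixed, and the model is read off the global minimizer. The penalty $\rho$ may be any finite, even, lower semicontinuous function that is nondecreasing in $|\beta_j|$ and has positive (possibly infinite) slope at zero.

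- Let the design have full column rank, with columns of equal length that are not all orthogonal. Then exact confidence sets of finite conditional expected length exist for all models and coefficients **if and only if the selector agrees almost everywhere with best subset selection**. In that case the usual exact intervals even have bounded length. Theorem 3.3 gives the criterion for every design of full column rank. For concave penalties, the same criterion decides whether conservative confidence sets can have uniformly bounded expected length.
- For the standard concave penalties and full column rank, Theorem 3.5 gives a condition for infinite expected length in an individual model, in terms of variance inflation factors. For the lasso and concave bridge penalties, it holds for almost every design and every coefficient of every proper submodel. For MCP, its threshold is sharp.
- For the lasso we allow any number of variables and any design in general position. Exact confidence sets of finite expected length exist for all models and coefficients if and only if the columns that can be selected are pairwise orthogonal (Theorem 3.7). This is the precise range in which the conclusion of Kivaranovic (2017) can be kept.

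The common cause is shrinkage. A shrunken coefficient leaves part of its regressor in the residual, which moves the thresholds at which correlated variables enter the model. Some residuals are then compatible with the model when that coefficient is positive, but not when it is large and negative. For these residuals the truncation set is bounded on one side.

Section 2 relates the length of confidence sets to the shape of a general conditioning set. Section 3 states and proves the results on penalized least squares, and Section 4 concludes.

## 2 Expected length of confidence sets in the truncated normal case

### 2.1 Truncation sets and conditional coverage

Let $Y\sim N(\mu,\sigma^2I_n)$ with $\mu\in\mathbb R^n$ unknown and $\sigma^2$ known. Fix $\alpha\in(0,1)$, a vector $\eta\neq0$ and a Borel set $A\subseteq\mathbb R^n$ of positive measure. A confidence set is a map $y\mapsto C(y)\subseteq\mathbb R$ with Borel graph. Its length $|C(y)|$ is its Lebesgue measure. We call $C$ *exact* if
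$$\mathbb P_\mu(\eta'\mu\in C(Y)\mid Y\in A)=1-\alpha\quad\text{for all }\mu\in\mathbb R^n,\tag{2.1}$$
and *valid* if this probability is always at least $1-\alpha$.

Write $y=z+t\eta/\|\eta\|^2$ with $z\perp\eta$. The truncation set is
$$S(z)=\{t\in\mathbb R: z+t\eta/\|\eta\|^2\in A\}.$$
Let $F^S_\theta$ be the c.d.f. of $N(\theta,\sigma^2\|\eta\|^2)$ truncated to $S$. The *equal-tailed interval* of Lee et al. (2016) is
$$\{\theta:\alpha/2\le F_\theta^{S(z)}(t)\le1-\alpha/2\}.\tag{2.2}$$
It is defined for almost all $y\in A$. It is exact by the probability integral transformation, and it is an interval by the monotone likelihood ratio property.

**Definition 2.1.** *A set $S\subseteq\mathbb R$ has an edge if there are $b\in\mathbb R$ and $\epsilon>0$ such that $(b-\epsilon,b)\subseteq S\subseteq(-\infty,b)$ up to null sets, or if $-S$ has this property.*

In the proofs of this section we rescale so that $\sigma=\|\eta\|=1$. As usual, $\phi$ and $\Phi$ denote the standard normal p.d.f. and c.d.f.

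### 2.2 Conditional expected length under exact coverage

The first lemma adapts the argument of Hoff and Tokdar (2025), which combines completeness with the identity of Pratt (1961).

**Lemma 2.2.** *Suppose that the set of $z$ for which $S(z)$ has an edge is not a null set in $\eta^\perp$. Then every exact confidence set satisfies $\mathbb E_\mu(|C(Y)|\mid Y\in A)=\infty$ for all $\mu$.*

*Proof.* Let $\chi(t,z,\theta)$ be the indicator of $\theta\in C(z+t\eta)$, and set
$$h_\theta(z)=\int_{S(z)}\{\chi(t,z,\theta)-(1-\alpha)\}\phi(t-\theta)\,dt.$$
By (2.1), this bounded function has mean zero under every translate of the standard normal law on $\eta^\perp$. By completeness, it vanishes almost everywhere. By Fubini's theorem, for almost every $z$ we have $h_\theta(z)=0$ for almost every $\theta$.

Fix such a $z$ for which $S(z)$ has an edge, say an upper edge at $b$. Substitute $\theta=b+k$ and $t=b-x$, so that $\phi(t-\theta)=\phi(k)e^{-kx-x^2/2}$. For almost every $k>0$ we obtain
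$$\int_0^\epsilon\chi(b-x,z,b+k)\,dx+\frac{e^{-k\epsilon}}k\ \ge\ (1-\alpha)e^{-\epsilon^2/2}\,\frac{1-e^{-k\epsilon}}k .$$
Integration over $k>1$ gives $\int_{b-\epsilon}^b|C(z+t\eta)|\,dt=\infty$. The density of $\eta'Y$ is bounded away from zero on $(b-\epsilon,b)$, so integration over $z$ proves the claim. $\square$

A confidence set that is exact on each cell of a finite partition of $A$ is also exact on $A$. Hence additional conditioning, for example on signs, does not avoid the lemma.

The next bound is that of Kivaranovic and Leeb (2021), stated for Borel sets.

**Lemma 2.3.** *Suppose there is an $\ell<\infty$ such that $|\mathbb R\setminus S(z)|\le\ell$ for almost every $z$ with $|S(z)|>0$. Then the length of the equal-tailed interval is bounded by a constant, almost everywhere on $A$.*

*Proof.* Every $N(\theta,1)$ law gives $S(z)$ probability at least $p_*=2\Phi(-\ell/2)$. If $\theta$ belongs to (2.2), then both $\Phi(t-\theta)$ and $\Phi(\theta-t)$ are at least $p_*\alpha/2$. Hence $|\theta-t|\le\Phi^{-1}(1-p_*\alpha/2)$. $\square$

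### 2.3 Conditional expected length under conservative coverage

**Lemma 2.4.** *Let $\omega\perp\eta$, and suppose that $s^*=\operatorname{ess\,sup}_{y\in A}\omega'y$ is finite. Suppose also that, for some $s_0<s^*$ and $t_0\in\mathbb R$, almost every $y\in A$ with $\omega'y>s_0$ satisfies $\eta'y\ge t_0$. Then every valid confidence set satisfies $\sup_\mu\mathbb E_\mu(|C(Y)|\mid Y\in A)=\infty$.*

*Proof.* Set $\delta=s^*-s_0$. For $N\ge1$ and $0\le k\le N\delta$, define
$$Z=t_0-\eta'Y+N(\omega'Y-s^*),\qquad K(k)=\log\mathbb E_0(e^{kZ}\mid Y\in A).$$
Let $\mu_k=k(N\omega-\eta)$, so that $\eta'\mu_k=-k$. The conditional law under $\mu_k$ has density $e^{kZ-K(k)}$ with respect to the conditional law under $0$.

On $A\cap\{\omega'y>s_0\}$ we have $Z\le0$. On the rest of $A$ we have $Z\le t_0-\eta'Y-N\delta$. Therefore
$$e^{K(k)}\le1+\frac{e^{kt_0+k^2/2-kN\delta}}{\mathbb P_0(Y\in A)}\le1+\frac{e^{t_0^2/2}}{\mathbb P_0(Y\in A)}.$$
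For any $\epsilon>0$, restrict the expectation to a bounded subset of $A\cap\{\omega'y>s^*-\epsilon\}$ of positive measure. This gives $K(k)\ge-\epsilon\delta N^2-c_\epsilon N$ for a constant $c_\epsilon$. Thus the oscillation of $K$ on $[0,N\delta]$ is $o(N^2)$ as $N\to\infty$. By convexity, $|K'|=o(N)$ uniformly on the middle third of this range.

Fix $\ell>0$. The middle third contains $\lfloor N\delta/(3\ell)\rfloor$ non-overlapping intervals of length $\ell$. On one of them, say $I$, the derivative $K'$ increases by only $o(1)$. For $k,k'\in I$, the two Kullback–Leibler divergences between the conditional laws sum to $(k-k')(K'(k)-K'(k'))=o(1)$. Pinsker's inequality yields
$$\mathbb P_{\mu_k}(-k'\in C(Y)\mid Y\in A)\ge1-\alpha-o(1)$$
uniformly on $I\times I$. Integration over $k'\in I$ shows that the conditional expected length at $\mu_k$ is at least $\ell(1-\alpha-o(1))$. Since $\ell$ is arbitrary, the claim follows. $\square$

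## 3 Post-selection inference with penalized least squares

### 3.1 The framework

A *penalty* is an even, lower semicontinuous function $\rho:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and satisfies
$$\rho(0)=0,\qquad \lambda_0:=\liminf_{b\downarrow0}\rho(b)/b\in(0,\infty].$$
The last condition is the usual one for producing exact zeros. We call $\rho$ *concave* if it is concave on $[0,\infty)$. A concave penalty is subadditive on $\mathbb R$ and satisfies $\rho(b)\le\rho(1)(1+|b|)$. Set $\Lambda=\sup\rho\in(0,\infty]$, and write $P(\beta)=\sum_i\rho(\beta_i)$ for vectors of any dimension.

Let $W=(w_1,\dots,w_p)$ be a fixed $n\times p$ matrix. It has full column rank, except in Theorem 3.7 and Example 3.8. The estimator $\hat\beta(y)$ minimizes
$$Q_y(\beta)=\tfrac12\|y-W\beta\|^2+P(\beta).\tag{3.1}$$
Minimizers exist by coercivity and lower semicontinuity. For the same reasons, minimizers along a convergent sequence of responses are bounded, and their limit points are minimizers at the limit. Every minimizer $\beta$ gives a subgradient $W\beta$ of the convex function $y\mapsto\frac12\|y\|^2-\min Q_y$. Hence the minimizer is unique for almost every $y$.

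Let $A_M$ be the Borel set of those $y$ for which the minimizer is unique and has support $M$. Let $\mathcal M^+$ contain the nonempty models for which $A_M$ has positive measure, and let $M_F=\{1,\dots,p\}$. Coordinates within a model keep their original labels. For $j\in M$, set
$$G=W_M'W_M,\qquad \eta_{M,j}=W_MG^{-1}e_j,\qquad v_j(M)=(G^{-1})_{jj}.$$
A confidence set *for $(M,j)$* is one with $A=A_M$ and $\eta=\eta_{M,j}$. Its target is $\beta^M_j=\eta_{M,j}'\mu$. For columns of unit length, $v_j(M)$ is the variance inflation factor of variable $j$ in model $M$. We also need
$$J(M,j)=\{i\in M:(G^{-1})_{ij}\ne0\},$$
which always contains $j$.

The penalty enters the results through one number. If $\Lambda<\infty$, consider for $v>0$ the condition
$$\rho(b)\ge\Lambda-\bigl(\sqrt\Lambda-|b|/\sqrt{2v}\bigr)_+^2\quad\text{for all }b.\tag{3.2}$$
Let $v^*$ be the infimum of the $v$ that satisfy it. Set $v^*=\infty$ if there is none or if $\Lambda=\infty$. The right-hand side is continuous and nonincreasing in $v$, so (3.2) holds exactly when $v\ge v^*$.

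The meaning of $v^*$ is seen in the scalar problem
$$m_v(t)=\min_b\Bigl\{\frac{(t-b)^2}{2v}+\rho(b)\Bigr\},\qquad \tau_v=\inf_{b>0}\Bigl\{\frac b2+\frac{v\rho(b)}b\Bigr\}\in(0,\infty).\tag{3.3}$$

**Lemma 3.1.** *Let $v>0$.*

*(i) The function $m_v$ is even, nondecreasing on $[0,\infty)$, and tends to $\Lambda$. The function $t^2/(2v)-m_v(t)$ is convex.*

*(ii) Zero is a minimizer in (3.3) if and only if $|t|\le\tau_v$. Moreover,*
$$\rho(b)\ge\{\tau_v^2-(\tau_v-|b|)_+^2\}/(2v)\quad\text{for all }b.\tag{3.4}$$

*(iii) If $v\ge v^*$, then $\Lambda=\tau_v^2/(2v)$. For $|t|>\tau_v$ we then have $\rho(t)=\Lambda$, and the unique minimizer is $t$.*

*(iv) If $v<v^*$, then $\Lambda>\tau_v^2/(2v)$, and some $t>\tau_v$ has a minimizer in $(0,t)$.*

*Proof.* (i) Monotonicity follows by scaling $t$ and $b$ down by the same factor. The limit follows from $\min\{t^2/(8v),\rho(t/2)\}\le m_v(t)\le\rho(t)$. The last function is a supremum of affine functions of $t$. In particular, $m_v$ is locally Lipschitz, and every minimizer $b$ satisfies $m_v'(t)=(t-b)/v$ wherever the derivative exists.

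(ii) Zero is a minimizer if and only if $tb\le b^2/2+v\rho(b)$ for all $b$. This gives the first claim, and (3.4) for $|b|\le\tau_v$. Monotonicity of $\rho$ gives (3.4) for larger $|b|$.

(iii) and (iv). By (3.4), $\Lambda\ge\tau_v^2/(2v)$. If equality holds, then (3.4) is (3.2). Conversely, (3.2) implies $v\rho(b)\ge\sqrt{2v\Lambda}\,b-b^2/2$ for $b>0$. Hence $\tau_v\ge\sqrt{2v\Lambda}$, and equality holds. The rest of (iii) follows from (3.4). If $v<v^*$, then $m_v(\tau_v)<\Lambda$, so $m_v'(t)>0$ for some $t>\tau_v$. The minimizer $t-vm_v'(t)$ is positive by evenness and (ii). $\square$

Thus the scalar rule is hard thresholding if $v\ge v^*$, and otherwise it shrinks some nonzero estimates. The right-hand side of (3.4) is the hard thresholding penalty of Antoniadis (1997). Its equivalence with best subset selection is known; see Soubies et al. (2015).

**Example 3.2.** Best subset selection has $\rho(b)=\Lambda\mathbb 1\{b\ne0\}$ and $v^*=0$. Every penalty that is not eventually constant has $v^*=\infty$. This includes the lasso, the elastic net, logarithmic penalties, and the bridge penalties $\lambda|b|^q$ with $0<q<1$.

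For $b>0$, MCP has $\rho'(b)=(\lambda-b/c)_+$, and SCAD has $\rho'(b)=\min\{\lambda,(c\lambda-b)_+/(c-1)\}$. Then
$$v^*=c\ \text{ for MCP},\qquad v^*=c+1\ \text{ for SCAD}.$$
Indeed, comparing slopes at zero in (3.2) forces $v\ge2\Lambda/\lambda^2$, which is the stated value. At this value (3.2) is an equality for MCP. For SCAD, the difference of the derivatives of the two sides integrates to zero and changes sign once, from positive to negative.

### 3.2 Conditional expected length of the confidence sets

Call a column of $W$ *isolated* if it is orthogonal to all other columns.

**Theorem 3.3.** *Let $W$ have full column rank and let $\rho$ be a penalty. The following are equivalent.*

*(a) Every column that is not isolated satisfies $v^*\|w_l\|^2\le1$.*

*(b) For all $M\in\mathcal M^+$ and $j\in M$, the length of the equal-tailed interval is bounded by a constant, almost everywhere on $A_M$.*

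*(c) For all $M\in\mathcal M^+$ and $j\in M$, some exact confidence set has finite conditional expected length for at least one $\mu$.*

*If $\rho$ is concave, these are also equivalent to:*

*(d) For all $M\in\mathcal M^+$ and $j\in M$, some valid confidence set has conditional expected length bounded uniformly in $\mu$.*

The proof is in Section 3.4. Apart from (d), no smoothness or concavity of $\rho$ is assumed, and the truncation sets are not assumed to be finite unions of intervals.

**Corollary 3.4.** *Let $W$ have full column rank, with columns of equal length that are not all orthogonal. Then (b) and (c) hold if and only if the selected model agrees, for almost every $y$, with that of best subset selection for some fixed penalty per variable.*

*Proof.* Best subset selection satisfies (a), and (b) and (c) depend only on the sets $A_M$ up to null sets. Conversely, suppose (a) holds. Each coordinate of a unique minimizer $\hat\beta$ is the unique solution of a problem (3.3) with $v=\|w_l\|^{-2}\ge v^*$. By Lemma 3.1, $P(\hat\beta)=\Lambda\|\hat\beta\|_0$, where $\|\cdot\|_0$ counts nonzero entries. Since $P\le\Lambda\|\cdot\|_0$ everywhere, $\hat\beta$ is also the unique minimizer under the penalty $\Lambda\|\cdot\|_0$. $\square$

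When (a) fails, the proof of Theorem 3.3 finds infinite expected length in a model with one variable. The next theorem treats models of any size. Call $\rho$ *tame* if its graph is definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. All penalties named in Example 3.2 are tame. We use only that every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996).

**Theorem 3.5.** *Let $W$ have full column rank, let $\rho$ be a concave and tame penalty, and let $j\in M$. Suppose that*
$$v_i(M)<v_i(M_F)<v^*\quad\text{for some }i\in J(M,j).\tag{3.5}$$
*Then $M\in\mathcal M^+$, and every exact confidence set for $(M,j)$ has infinite conditional expected length for all $\mu$.*

One may always try $i=j$. The first inequality then says that dropping the unselected variables reduces the variance of the $j$th least squares coefficient. For almost every $W$, this holds for all $M\ne M_F$ and $j\in M$. The second inequality is void if $v^*=\infty$. For SCAD with the customary $c=3.7$ and columns of unit length, it asks for a full-model variance inflation factor below $4.7$.

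For MCP, sufficient collinearity within the model restores bounded length.

**Proposition 3.6.** *Let $W$ have full column rank, let $\rho$ be MCP, and let $j\in M\in\mathcal M^+$. If $v_i(M)\ge v^*$ for all $i\in J(M,j)$, then the equal-tailed interval for $(M,j)$ has bounded length. If $v^*>1$, the number $v^*$ in (3.5) cannot be replaced by a larger one, even for columns of unit length.*

Both results are proved in Section 3.5. For the lasso, the rank condition of Theorem 3.3 can be removed.

**Theorem 3.7.** *Let $\rho(b)=\lambda|b|$ with $\lambda>0$, and let $n$ and $p$ be arbitrary. Suppose the lasso solution is unique for every $y$, as it is when the columns are in general position (Tibshirani, 2013). Then each of (b) and (c) holds if and only if the columns $w_l$ with $l\in\bigcup_{M\in\mathcal M^+}M$ are pairwise orthogonal.*

The proof is in Section 3.6.

**Example 3.8.** Example 3.16 of Kivaranovic (2017) has $\lambda=1$ and columns $(1,0)'$, $(0,1)'$, $(2,2)'$, $(0.1,0)'$. Here
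$$A_{\{1\}}=\bigl((1,\infty)\times[-1,-\tfrac12]\bigr)\cup\bigl((-\infty,-1)\times[\tfrac12,1]\bigr).$$
Every nonempty truncation set is a half-line. Formula (3.78) there gives $\{|t|>1\}$ instead, because the condition $\mathcal V^0>0$ is missing from (3.75). The resulting interval has finite expected length, so by Lemma 2.2 it is not exact. The example also contradicts the assertion on one-variable models in Corollary 4 of the July 2019 preprint of Kivaranovic and Leeb (2021).

### 3.3 Characterization of the selection event

Fix a nonempty $M\ne M_F$ and set
$$B=G^{-1}W_M'W_{M^c},\qquad V=W_{M^c}-W_MB,\qquad H=V'V,\qquad f(\gamma)=\tfrac12\gamma'H\gamma+P(\gamma).$$
The matrix $H$ is positive definite. Let $u=G^{-1}W_M'y$ and $x=V'y$. The linear map $y\mapsto(u,x)$ is onto $\mathbb R^p$, and moving $y$ along $\eta_{M,j}$ leaves $x$ unchanged. With $\gamma=\beta_{M^c}$,
$$Q_y(\beta)=\tfrac12\|W_M(u-\beta_M-B\gamma)\|^2+P(\beta_M)+f(\gamma)-x'\gamma+\tfrac12\|y-W_Mu\|^2.\tag{3.6}$$

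We shall need to know when zero coefficients stay zero under perturbation. Let $\beta$ be a minimizer with $\beta_l\ne0$. Comparison with the vector whose $l$th entry is set to zero gives
$$|w_l'(y-W\beta)|\ge\rho(\beta_l)/|\beta_l|-\tfrac12\|w_l\|^2|\beta_l|.$$
Hence, along any sequence of responses and corresponding minimizers,
$$0\ne\beta_l\to0\quad\Longrightarrow\quad\liminf|w_l'(y-W\beta)|\ge\lambda_0.\tag{3.7}$$

The following lemma is the geometric core of the lower bounds for general penalties. Without shrinkage, the unselected variables stay out when $x'\gamma\le f(\gamma)$ for all $\gamma$. Shrinkage relaxes some of these inequalities and may tighten the others by much more. The lemma shows that the relaxation always takes effect.

**Lemma 3.9.** *Let $d\ne0$. Let $\Delta:\mathbb R\to\mathbb R$ be nondecreasing on $[0,\infty)$ with $\liminf_{\delta\downarrow0}\Delta(\delta)/\delta>0$. Suppose that*
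$$D=\{x:x'\gamma\le f(\gamma)+\Delta(-d'\gamma)\text{ for all }\gamma\}$$
*has nonempty interior. Then there are an interior point $x$ of $D$ and a vector $\gamma$ with $d'\gamma<0$ and $x'\gamma>f(\gamma)$.*

*Proof.* The set $D$ is compact and convex, and hence is the closure of its interior. Suppose the claim fails. Then every $x\in D$ satisfies $x'\gamma\le f(\gamma)$ whenever $d'\gamma<0$.

Let $x$ minimize $d'x$ over $D$. Choose $R$ such that $f(\gamma)\ge(\|x\|+\|d\|)\|\gamma\|$ for $\|\gamma\|>R$. Choose $s\in(0,1)$ such that $\Delta(\delta)\ge s\delta$ for $0<\delta\le R\|d\|$. We check that $x-sd\in D$.

- If $d'\gamma\ge0$, then $(x-sd)'\gamma\le x'\gamma$.
- If $d'\gamma<0$ and $\|\gamma\|\le R$, then $(x-sd)'\gamma\le f(\gamma)-sd'\gamma\le f(\gamma)+\Delta(-d'\gamma)$.
- If $d'\gamma<0$ and $\|\gamma\|>R$, then $(x-sd)'\gamma\le f(\gamma)$ and $\Delta(-d'\gamma)\ge0$.

This contradicts the minimality of $d'x$. $\square$

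The opposite situation, in which the relevant coefficients lie where the penalty is flat, is covered next.

**Lemma 3.10.** *Let $j\in M\in\mathcal M^+$, where $M=M_F$ is allowed. Suppose that $\rho(\hat\beta_i(y))=\Lambda$ for all $y\in A_M$ and $i\in J(M,j)$. Then the equal-tailed interval for $(M,j)$ has bounded length.*

*Proof.* By assumption, $\Lambda<\infty$ and $\rho(b)=\Lambda$ for all $|b|\ge b_0$, for some $b_0>0$. Let $a$ be $G^{-1}e_j$ padded with zeros. Then $\eta=\eta_{M,j}=Wa$, and $a$ has support $J=J(M,j)$.

Fix $y\in A_M$ with minimizer $\hat\beta$ and full-model least squares estimate $\tilde\beta$. Let $\beta$ be any minimizer of $Q_{y+t\eta}$. Comparison with $\tilde\beta+ta$ gives
$$\tfrac12\|W(\beta-\tilde\beta-ta)\|^2\le p\Lambda.\tag{3.8}$$
Thus $\|\beta-\tilde\beta-ta\|_\infty\le c_0$, where $c_0$ depends only on $W$ and $\Lambda$. Outside a set of $t$ of measure at most $\sum_{i\in J}2(b_0+c_0)/|a_i|$, it follows that $|\beta_i|\ge b_0$ for all $i\in J$.

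For such $t$, both $\beta$ and $\hat\beta$ carry the maximal penalty on $J$, so
$$Q_y(\beta-ta)\le Q_{y+t\eta}(\beta)\le Q_{y+t\eta}(\hat\beta+ta)\le Q_y(\hat\beta).$$
Uniqueness of $\hat\beta$ gives $\beta=\hat\beta+ta$. Hence $y+t\eta\in A_M$, and Lemma 2.3 applies. $\square$

### 3.4 Proof of Theorem 3.3

Suppose (a) holds. If $w_j$ is isolated, then (3.1) separates in $\beta_j$. Up to a null set, every nonempty truncation set is then $\{|t|>\tau_v\}$ with $v=\|w_j\|^{-2}$, and Lemma 2.3 applies.

If $w_j$ is not isolated, then neither is any $w_i$ with $i\in J(M,j)$, because isolated columns form diagonal blocks of $G$. For $y\in A_M$, the coefficient $\hat\beta_i\ne0$ is the unique solution of a problem (3.3) with $v=\|w_i\|^{-2}\ge v^*$. Lemma 3.1 gives $\rho(\hat\beta_i)=\Lambda$, and Lemma 3.10 applies. Thus (a) implies (b). Clearly (b) implies (c) and (d).

Now suppose (a) fails. Let $w_1$ be a longest column among those that are not isolated. Replace $W$ by $W/\|w_1\|$ and $\rho$ by $\rho(\cdot/\|w_1\|)$. This preserves the sets $A_M$ and multiplies $v^*$ by $\|w_1\|^2$. We may therefore assume $\|w_1\|=1$ and $v^*>1$.

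Take $M=\{1\}$, so that $\eta=w_1$. Write $t=w_1'y$, $m=m_1$ and $\tau=\tau_1$. The vector $d=B'=(w_1'w_l)_{l\ge2}$ is nonzero and satisfies $|d_l|<1$ for all $l$. Minimizing (3.6) over $\beta_1$ shows that some minimizer has $\gamma=0$ if and only if $x$ belongs to
$$D(t)=\{x:x'\gamma\le f(\gamma)+m(t-d'\gamma)-m(t)\text{ for all }\gamma\}.\tag{3.9}$$
Hence, up to a null set, $A_{\{1\}}=\{y:|t|>\tau,\ x\in D(t)\}$.

*Step 1: The model is selected where shrinkage begins.* By Lemma 3.1, $m(\tau)=\tau^2/2<\Lambda$. Thus
$$t_1=\max\{t\ge0:m(t)\le\tau^2/2\}$$
lies in $[\tau,\infty)$. Consider $y_1=t_1w_1$, for which $x=0$.

For any $\beta$, the number $b=\beta_1+d'\gamma$ satisfies $|b|\le\|\beta\|_1$. The right-hand side of (3.4) is subadditive and nondecreasing in $|b|$. Therefore $P(\beta)\ge\{\tau^2-(\tau-|b|)_+^2\}/2$. Since $|t_1-b|\ge(\tau-|b|)_+$, we get
$$Q_{y_1}(\beta)=\tfrac12(t_1-b)^2+P(\beta)+\tfrac12\gamma'H\gamma\ \ge\ \tfrac12\tau^2+\tfrac12\gamma'H\gamma .$$
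On the other hand, $\min Q_{y_1}\le m(t_1)=\tau^2/2$. So every minimizer at $y_1$ has $\gamma=0$ and $|t_1-\beta_1|\le\tau$. For $l\ge2$ it satisfies
$$|w_l'(y_1-W\beta)|\le|d_l|\tau<\tau\le\lambda_0.$$
By (3.7) and the convergence of minimizers along subsequences, all minimizers have $\gamma=0$ for $y$ near $y_1$. Consequently, for some $\epsilon>0$, the set $D(t)$ has nonempty interior for all $t\in(t_1,t_1+\epsilon)$.

*Step 2: Truncation sets that are bounded from below.* The function $m$ is locally Lipschitz and $m(t_1+\epsilon)>m(t_1)$. Thus $m'(t)>0$ on a subset of $(t_1,t_1+\epsilon)$ of positive measure. For each such $t$, apply Lemma 3.9 with $\Delta(\delta)=m(t+\delta)-m(t)$. It shows that $D(t)$ meets the open set
$$\bigcup_{\gamma:\,d'\gamma<0}\{x:x'\gamma>f(\gamma)\}$$
in positive measure. Countably many of these half-spaces cover the union. By Fubini's theorem there is therefore a single $\gamma_0$, with $\delta_0=-d'\gamma_0>0$, such that
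$$\{(t,x):t>\tau,\ x\in D(t),\ x'\gamma_0>f(\gamma_0)\}\quad\text{has positive measure.}\tag{3.10}$$
If $t\le-\delta_0/2$, then $m(t+\delta_0)\le m(t)$. Hence (3.9) gives
$$x\in D(t)\ \text{ and }\ x'\gamma_0>f(\gamma_0)\quad\Longrightarrow\quad t>-\delta_0/2.\tag{3.11}$$

*Step 3: These truncation sets have edges.* We show that for almost every $x$, the set $\{t:x\in D(t)\}$ agrees on each bounded interval with a finite union of intervals, up to a null set.

Write $x=x_0+sd$ with $x_0\perp d$, and fix $x_0$. Let $\psi(t)=t^2/2-m(t)$, which is convex. With $\delta=d'\gamma$, the inequality in (3.9) reads
$$(s+t)\delta\le f(\gamma)+\tfrac12\delta^2-x_0'\gamma+\psi(t)-\psi(t-\delta).$$
For $\delta=0$ it involves neither $s$ nor $t$. For $\delta\ne0$, the quotient $\{\psi(t)-\psi(t-\delta)\}/\delta$ is nondecreasing in $t$. Thus either no pair $(s,t)$ satisfies all the inequalities, or they are equivalent to
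$$h_-(t)\le s+t\le h_+(t)$$
with nondecreasing functions $h_\pm:\mathbb R\to[-\infty,\infty]$.

For $|s|,|t|<N$ we may truncate $h_\pm$ at $\pm2N$. The functions $h_\pm(t)-t$ then have bounded variation on $(-N,N)$. For a function of bounded variation on an interval, almost every upper and lower level set is a finite union of intervals up to a null set. This is the coarea formula; see Ambrosio et al. (2000, Theorem 3.40 and Proposition 3.52). The assertion follows for every $x_0$ and almost every $s$.

The exceptional set of $x$ is measurable, because the essential variation of $t\mapsto\mathbb 1_{D(t)}(x)$ on $(-N,N)$ is a supremum of integrals against countably many test functions. By Fubini's theorem, it is a null set.

By (3.10) and (3.11), for $x$ in a set of positive measure, the truncation set has positive measure and is bounded from below. By the assertion just proved, it has an edge for almost all these $x$. Since $z\mapsto V'z$ maps $w_1^\perp$ linearly onto $\mathbb R^{p-1}$, Lemma 2.2 applies. Thus (c) fails.

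*Step 4: Conservative coverage.* Let $\rho$ be concave. Subadditivity gives $m(t+\delta_0)\le m(t)+\rho(\delta_0)$. By (3.9), $x'\gamma_0$ is then bounded from above on $A_{\{1\}}$. By (3.10) and (3.11), Lemma 2.4 applies with $\omega=V\gamma_0$, $s_0=f(\gamma_0)$ and $t_0=-\delta_0/2$. Thus (d) fails. $\square$

### 3.5 Proof of Theorem 3.5 and Proposition 3.6

*Proof of Theorem 3.5.* We construct responses at which coefficient $i$ is shrunken and all other selected coefficients are very large.

Write $d_k'$ for the row of $B$ with label $k\in M$, and set $d=d_i$, $v=v_i(M)$ and $\bar v=v_i(M_F)$. Block inversion gives $\bar v=v+d'H^{-1}d$, so $d\ne0$. Choose the sign of $a=\pm G^{-1}e_j$ such that $a_i<0$. For $k\in M\setminus\{i\}$, choose $s_k\in\{-1,1\}$ with $s_ka_k\ge0$. All sums over $k$ below run over $M\setminus\{i\}$. By concavity there is a $\kappa\in[0,\infty)$ such that
$$\rho(b+h)-\rho(b)\to\kappa h\quad\text{as }b\to\infty,\text{ locally uniformly in }h.\tag{3.12}$$

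*Step 1: A scalar problem.* Choose $\tilde v\in(\bar v,v^*)$. By Lemma 3.1(iv), problem (3.3) with $\tilde v$ has a minimizer $b_0\in(0,t)$ at some $t$. With $g=(t-b_0)/\tilde v>0$, minimality means that
$$q(h):=\rho(b_0+h)-\rho(b_0)-gh\ge-h^2/(2\tilde v)\quad\text{for all }h.$$
Define
$$r(\delta)=\min_h\Bigl\{\frac{(h+\delta)^2}{2v}+q(h)\Bigr\}.$$
Then $r(0)=0$ and $r(\delta)\ge-\delta^2/\{2(\tilde v-v)\}$. With $t_0=b_0+vg>0$, expanding the square in (3.3) shows that
$$\Delta(\delta):=m_v(t_0+\delta)-m_v(t_0)=g\delta+r(-\delta).$$
Hence $\Delta$ satisfies the assumptions of Lemma 3.9. The corresponding set is
$$D=\{x:(x+gd)'\gamma\le f(\gamma)+r(d'\gamma)\text{ for all }\gamma\}.$$
By the Cauchy–Schwarz inequality, $(d'\gamma)^2\le(\bar v-v)\gamma'H\gamma$. Therefore
$$f(\gamma)+r(d'\gamma)\ge P(\gamma)+\frac{\tilde v-\bar v}{2(\tilde v-v)}\,\gamma'H\gamma.$$
Since $\lambda_0>0$, the right-hand side is at least a positive multiple of $\|\gamma\|$. So $-gd$ is an interior point of $D$. Lemma 3.9 yields an interior point $x_0$ of $D$, a vector $\gamma_0$ and an $\epsilon>0$ with
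$$d'\gamma_0<0,\qquad x_0'\gamma_0-f(\gamma_0)=3\epsilon.\tag{3.13}$$

*Step 2: Responses that select $M$.* Set $\zeta=x_0+gd$. Let $\xi$ be the vector in the column space of $W$ with
$$w_i'\xi=g,\qquad w_k'\xi=\kappa s_k\ \ (k\in M\setminus\{i\}),\qquad W_{M^c}'\xi=\zeta.$$
For $R>0$, define $\beta^R$ by $\beta^R_i=b_0$, $\beta^R_k=Rs_k$ and $\beta^R_{M^c}=0$. Let $y_R=W\beta^R+\xi$. For $h\in\mathbb R^p$ with $h_{M^c}=\gamma$,
$$Q_y(\beta^R+h)-Q_y(\beta^R)=Q_\infty(h)+\sum_k\{\rho(R+s_kh_k)-\rho(R)-\kappa s_kh_k\}-(y-y_R)'Wh,\tag{3.14}$$
where
$$Q_\infty(h)=\tfrac12\|Wh\|^2+q(h_i)+P(\gamma)-\zeta'\gamma.$$

We have $\|Wh\|^2\ge(h_i+d'\gamma)^2/v+\gamma'H\gamma$. Because $x_0$ is interior to $D$, there is an $\epsilon_0>0$ with
$$Q_\infty(h)\ge r(d'\gamma)+f(\gamma)-\zeta'\gamma\ge\epsilon_0\|\gamma\|.\tag{3.15}$$
If $\gamma=0$, then $Q_\infty(h)\ge\frac12(1-v/\tilde v)\|Wh\|^2$. Thus $Q_\infty(h)>0$ for all $h\ne0$. Taking $h=be_l$ in (3.15) and letting $b\to0$ also gives $|\zeta_l|<\lambda_0$ for $l\notin M$.

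Consider any sequences $R\to\infty$ and $y-y_R\to0$, with minimizers $\beta^R+h$ of $Q_y$. Then (3.14) is nonpositive. By subadditivity, (3.14) is at least $\frac12\|Wh\|^2-c_1(1+\|h\|)$ for a constant $c_1$. So the sequence $h$ is bounded. By (3.12) and lower semicontinuity, every limit point satisfies $Q_\infty\le0$. Hence $h\to0$.

The coefficients in $M$ are therefore eventually nonzero. For $l\notin M$, the inner product of $w_l$ with the residual tends to $\zeta_l$. By (3.7), $h_l$ is eventually zero. It follows that there are $R_0$ and $\epsilon_1>0$ such that all minimizers have support $M$ whenever $R\ge R_0$ and $\|y-y_R\|<\epsilon_1$. In particular, $M\in\mathcal M^+$.

*Step 3: The model is lost along the line.* Take such $R$ and $y$. Suppose that $y+tW_Ma\in A_M$ for some $t>0$, with minimizer $\beta$. The coordinates of this response are $(u+ta,x)$, where $(u,x)$ belongs to $y$.

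Comparison with the least squares fit in $M$, together with subadditivity, gives
$$\tfrac12\|W_M(u+ta-\beta_M)\|^2\le P(u+ta-\beta_M).$$
Hence $\|u+ta-\beta_M\|$ is bounded by a constant. So is $\|u-\beta^R_M\|$. For a constant $c_2$ not depending on $R$, $y$ or $t$, we thus have
$$s_k\beta_k\ge R-c_2\ \ (k\in M\setminus\{i\}),\qquad \beta_i\le c_2+ta_i.\tag{3.16}$$

Now compare $\beta$ with $(\beta_M-B\gamma_0,\gamma_0)$ in (3.6). Since $V'y_R=x_0-\kappa\sum_ks_kd_k$, relation (3.13) gives
$$\begin{aligned}0\le{}&-3\epsilon-(y-y_R)'V\gamma_0+\{\rho(\beta_i-d'\gamma_0)-\rho(\beta_i)\}\\&+\sum_k\{\rho(\beta_k-d_k'\gamma_0)-\rho(\beta_k)+\kappa s_kd_k'\gamma_0\}.\end{aligned}$$
By (3.12) and (3.16), we can fix $R\ge R_0$ so large that the sum is at most $\epsilon$ for all such $y$ and $t$. Restrict $y$ to a smaller ball around $y_R$ on which $|(y-y_R)'V\gamma_0|\le\epsilon$. For large $t$ we have $\beta_i<d'\gamma_0<0$, so the first term in braces is nonpositive. This is a contradiction.

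Since $W_Ma=\pm\eta_{M,j}$, every line in direction $\eta_{M,j}$ through this ball has a truncation set that is bounded on one side. For almost every such line, the truncation set has positive measure by Step 2. It is definable because $\rho$ is tame, and hence is a finite union of points and intervals. It therefore has an edge, and Lemma 2.2 applies. $\square$

*Proof of Proposition 3.6.* Recall that $v^*=c$. Let $y\in A_M$ and $i\in J(M,j)$, and suppose that $|\hat\beta_i|<c\lambda$. Move $\hat\beta_M$ in the direction $G^{-1}e_i/v_i(M)$, whose $i$th entry is $1$.

Along this line, the quadratic part of $Q_y$ has second derivative $1/v_i(M)\le1/c$. Near $\hat\beta$, the $i$th penalty term has second derivative $-1/c$. The other penalty terms are locally concave, because their coefficients are nonzero. So $Q_y$ is locally concave along the line, which is impossible at a unique minimizer. Hence $\rho(\hat\beta_i)=\Lambda$, and Lemma 3.10 gives the first claim.

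For the second claim, take three columns of unit length with $w_1'w_2=\sqrt{1-1/c}$, and let $M=\{1,2\}$. Then $v_1(M)=v_2(M)=c$. Choose $w_3$ nearly orthogonal to $w_1$ and $w_2$, with $w_3'\eta_{M,1}\ne0$. Then $v_1(M_F)$ exceeds $c$ by an arbitrarily small amount.

It remains to check that $M\in\mathcal M^+$. At $y=R(w_1+w_2)$ with $R$ large, the comparison behind (3.8) shows that every minimizer has penalty $2\Lambda$ on $M$. So $(R,R,0)'$ is the unique minimizer. Its residual is zero, and (3.7) shows that all minimizers at nearby responses have support $M$. $\square$

### 3.6 Proof of Theorem 3.7

Uniqueness implies that the selected columns are linearly independent, so the targets are well defined. Set
$$\Pi=\{r\in\mathbb R^n:|w_l'r|\le\lambda\text{ for all }l\},\qquad F_l=\{r\in\Pi:w_l'r=\lambda\}.$$
By the Karush–Kuhn–Tucker conditions, $\beta$ is the solution at $y$ if and only if $y-W\beta$ lies in $\Pi$, and in $\operatorname{sign}(\beta_l)F_l$ whenever $\beta_l\ne0$.

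Let $I$ be the set of $l$ for which $F_l$ is a facet, that is, has dimension $n-1$. The inequalities with $l\in I$ already define $\Pi$. Hence a lasso solution for $W_I$, padded with zeros, is the solution for $W$. For $l\in I$, the set $A_{\{l\}}$ is the union of $F_l+(0,\infty)w_l$ and its negative, and has positive measure. Thus $I=\bigcup_{M\in\mathcal M^+}M$. Two columns in $I$ cannot be parallel, since they would then agree up to sign, contrary to uniqueness.

If the columns in $I$ are orthogonal, Theorem 3.3 applied to $W_I$ gives (b), and hence (c).

Conversely, assume (c) and fix $k\in I$. Let $D_k$ be the projection of $F_k$ on $w_k^\perp$. It is a polyhedron with nonempty interior in that space. For $z\in D_k\setminus(-D_k)$, the truncation set for $(\{k\},k)$ is a half-line. By Lemma 2.2 these $z$ form a null set, which forces $D_k=-D_k$. Equivalently,
$$-F_k=F_k-2\lambda w_k/\|w_k\|^2.\tag{3.17}$$

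Let $l\in I\setminus\{k\}$ satisfy $w_k'w_l\ne0$. After changing the sign of $w_l$ if necessary, $w_k'w_l>0$. If $r\in F_k\cap(-F_l)$, the translate of $r$ in (3.17) has inner product less than $-\lambda$ with $w_l$, although it lies in $\Pi$. So $F_k\cap(-F_l)$ is empty. In particular, the model $M=\{k,l\}$ is never selected with opposite signs.

Suppose that $F_k\cap F_l$ has dimension $n-2$. Then $M\in\mathcal M^+$. On $A_M$ we have $\hat\beta_M=G^{-1}W_M'y-\lambda G^{-1}s$, where $s$ is the sign vector. Moving $y$ along $\eta_{M,k}$ moves the first term along $G^{-1}e_k$, whose two entries have opposite signs. Far out in either direction, $M$ could only be selected with opposite signs. Hence every truncation set for $(M,k)$ is a bounded union of at most two intervals. By Lemma 2.2, this contradicts (c).

We have shown that every facet meeting $F_k$ in dimension $n-2$ has a normal orthogonal to $w_k$. The inequalities of these facets define $F_k$ within its hyperplane. They hold on $\Pi$ and are invariant under translation along $w_k$. Therefore
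$$\Pi\subseteq\{z+sw_k:z\in D_k,\ |s|\le\lambda/\|w_k\|^2\}.$$
By (3.17) and convexity, equality holds. All facets of this prism other than $\pm F_k$ have normals orthogonal to $w_k$. Thus $w_k'w_l=0$ for every $l\in I\setminus\{k\}$. $\square$

## 4 Conclusion

Infinite expected length is not a peculiarity of the lasso, of conditioning on signs, or of the equal-tailed construction. Consider a non-orthogonal design of full column rank with columns of equal length. Among the penalties considered here, any shrinkage at all forces infinite expected length in some model for every exact procedure. Only selectors equivalent to best subset selection avoid this, and their intervals are bounded. Removing the shrinkage of large coefficients only, as SCAD and MCP do with their usual parameters, is not enough.

For conservative coverage we have shown less, namely that for concave penalties the expected length cannot then be bounded uniformly in $\mu$. It may still be finite at each $\mu$, as Ota (2026) shows for the lasso. We have not classified penalties other than the lasso when $p>n$. Theorem 3.5 also gives only a sufficient condition for an individual model.

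## Appendix A Abstract

We study confidence sets with exact coverage conditional on the model selected by a global minimizer of penalized least squares, in Gaussian regression with known variance and fixed tuning. The penalty is a sum of identical terms that are finite, even, lower semicontinuous, nondecreasing in absolute value and of positive slope at zero. For every design of full column rank, we determine when all selected coefficients admit exact confidence sets of finite conditional expected length. If the columns have equal length and are not all orthogonal, this happens exactly when the selector is equivalent to best subset selection. The usual intervals then have bounded length. For concave penalties, the same criterion decides whether conservative confidence sets can have uniformly bounded expected length. For the standard concave penalties, variance inflation factors give a sufficient condition for infinite expected length in an individual model. For the lasso with any number of columns in general position, finite expected length is attainable for all models and coefficients exactly when the selectable columns are orthogonal.
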